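\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\W}{\mathsf W}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\wal}{wal}

\title[Complex Tchakaloff results]{Complex Tchakaloff results: the price in conditioning of using fewer than $2N-1$ nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An exact quadrature rule for a real functional on an $N$-dimensional space of real functions can be pruned to $N$ nodes without increasing its condition number, the $\ell^1$ norm of its weights. For complex spaces the classical count is $2N-1$, although $N$ nodes still suffice for exactness. We determine the worst-case loss between these two sizes, up to absolute constants in the exponent. With $N\le M\le 2N-1$ nodes and $R=(2N-1)/(2(M-N)+1)$, the loss is at least $R^{0.135}/3$ and at most $R^{7/16}$. Thus $(1+\varepsilon)N$ nodes lose a factor independent of $N$, while $N$ nodes can lose a power of $N$, however the nodes and weights are chosen. The latter happens for certain spaces of Walsh functions integrated against a nearly uniform probability density, and for the leading coefficient of polynomials on certain finite planar sets. The upper bound comes from a reweighted least squares pruning procedure and improves on the exponent $1/2$ given by volume sampling. The exact exponent remains open.
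\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be an $N$-dimensional space of functions on a set $D$, and let $\cL$ be a linear functional on $V$. A quadrature rule is exact on $V$ if
\begin{equation}\label{eq:exact}
\cQ(v):=\sum_{m=1}^M w_m v(x_m)=\cL(v),\qquad v\in V.
\end{equation}
Its cost is the number $M$ of nodes. Its condition number $\sum_m|w_m|$ governs both the amplification of errors in the data and the constant in the Lebesgue inequality.

Over the reals there is no conflict between taking $M=N$ and minimizing the condition number. The theorems of Richter and Tchakaloff \cite{Richter,Tchakaloff} give positive $N$-point rules for integrals. Carath\'eodory--Steinitz pruning \cite{Davis,BCN} extracts such a rule from any larger positive one, and the same elimination applied to signed weights never needs to increase their $\ell^1$ norm. It is therefore enough to construct a large stable rule. Random sampling does this, through least squares \cite{MN} or through Lewis densities \cite{NSU}.

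B\v{e}l\'ik, Narayan and Turnage \cite{BNT} extended the least squares construction of large stable rules to complex spaces and general functionals. For the reduction step they give two options. Positive rules can be pruned to at most $2N$ nodes by treating real and imaginary parts separately; see also \cite{SU}. Arbitrary rules can be pruned to $N$ nodes by complex elimination, but, as they point out, this gives no control of stability. Classical duality theory does give optimal conditioning with $2N-1$ nodes \cite{RS,Singer}.

This leaves a basic question. Does a Tchakaloff theorem hold over $\C$ at the natural size $N$, if one accepts complex weights and a moderate loss in conditioning? If it does not, how many nodes are needed? We show that the loss at size $N$ can be a power of $N$, and that it is uniformly bounded precisely when the number of nodes exceeds $N$ by a fixed proportion.

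\subsection{Summary of contributions}
For $N\le M\le 2N-1$, put
\begin{equation}\label{eq:R}
R=\frac{2N-1}{2(M-N)+1},\qquad \gamma=\frac{1+\sqrt2}{2},\qquad \alpha=\log_4\gamma=0.1357\ldots
\end{equation}
The ratio $R$ decreases from $2N-1$ at $M=N$ to $1$ at $M=2N-1$.
\begin{itemize}
\item \emph{Stable pruning}: Every exact rule can be pruned to $M$ nodes while multiplying its condition number by at most $R^{7/16}$. Together with randomized least squares, this constructs well-conditioned rules with $(1+\varepsilon)N$ nodes for any probability measure and any complex subspace of $L^2$. See Theorem~\ref{thm:prune} and Corollary~\ref{cor:random}.
\item \emph{No stable rule of interpolatory size}: For infinitely many $N$ there are problems in which every exact $N$-point rule is worse than the optimum by a factor of at least $N^\alpha$. We give examples with Walsh functions and with polynomials in one variable. See Theorems~\ref{thm:walsh} and~\ref{thm:poly}.
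\item \emph{The trade-off}: The logarithm of the worst-case loss is comparable to $\log R$, uniformly in $N$ and $M$. At $M=N$ the loss is $N^{\alpha_*+o(1)}$ for a constant $\alpha_*\in[\alpha,7/16]$, which we do not determine. See Theorem~\ref{thm:tradeoff}.
\end{itemize}
By duality, the same results say how well the error of best complex uniform approximation can be detected on $M$ points (Corollary~\ref{cor:approx}).

Section~\ref{sec:setup} states the results and compares them with earlier work. Section~\ref{sec:prune} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds for integration and the existence of $\alpha_*$, and Section~\ref{sec:poly} treats polynomials. Two technical proofs are in the appendix.

\section{Setup and main results}\label{sec:setup}

\subsection{Notation}
Throughout, $V$ is a complex vector space of functions $D\to\C$ with $\dim V=N$, and $\cL\in V^*$ is nonzero. We write $[P]=\{1,\dots,P\}$. A rule has finitely many nodes; repeated nodes are merged and nodes of weight zero are discarded. Given an approximation weight $\W:D\to(0,\infty)$, the condition number of a rule is
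\[
\kappa_\W(\cQ)=\sum_m\frac{|w_m|}{\W(x_m)}.
\]
This is the norm of $\cQ$ with respect to $\sup_D\W|u|$, as in \cite{BNT}. We write $\kappa(\cQ)$ when $\W\equiv1$.

Let $\kappa_M=\kappa_M(V,\cL)$ be the infimum of the condition numbers of exact rules with at most $M$ nodes, and let $\kappa_\infty$ be the infimum over exact rules of all sizes. Point evaluations span $V^*$, so $\kappa_M<\infty$ for $M\ge N$. The \emph{worst-case loss} $\Lambda(N,M)$ is the least constant such that
\[
\kappa_M\le\Lambda(N,M)\,\kappa_\infty
\]
for all $(D,V,\cL,\W)$ with $\dim V=N$.

Replacing each $v\in V$ by $\W v$ and each $w_m$ by $w_m/\W(x_m)$ removes the weight. We therefore take $\W\equiv1$ except where $\W$ is displayed.

\subsection{The main procedure: reweighted least squares pruning}\label{ssec:procedure}
Let $\mathbf w$ be the weight vector of an exact rule with nodes $x_1,\dots,x_n$. Define
\begin{equation}\label{eq:E}
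\nu_j=\frac{|w_j|}{\|\mathbf w\|_1},\qquad
E=\Big\{\mathbf u\in\C^n:\ \sum_j w_ju_jv(x_j)=0\ \text{ for all }v\in V\Big\}.
\end{equation}
The exact rules on these nodes are those with weights $w_j(1-u_j)$, $\mathbf u\in E$, and $\dim E\ge n-N$. Let $\mathbf e^1,\dots,\mathbf e^r$ be an orthonormal basis of $E$ for the inner product $\sum_j\nu_j\overline{u_j}u_j'$, and put
\begin{equation}\label{eq:K}
K_{lj}=\sum_{h=1}^r e^h_l\,\overline{e^h_j},\qquad b_j=K_{jj}.
\end{equation}
If $b_j>0$, the vector $(K_{lj}/b_j)_l$ minimizes $\sum_l\nu_l|u_l|^2$ over $\mathbf u\in E$ with $u_j=1$. It is the least squares correction that removes node $j$.

Given a target size $M\ge N$, alternate the following steps. The quantities \eqref{eq:E} and \eqref{eq:K} are recomputed whenever the weights change.
\begin{enumerate}
\item[(A)] \emph{Balance.} Replace $\mathbf w$ by an exact rule of least $\ell^1$ norm on the current nodes. Then, as long as $E$ contains a nonzero real vector $\mathbf u$, replace each $w_l$ by $w_l(1-u_l/\max_ju_j)$.
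\item[(B)] \emph{Remove a node.} If at most $M$ nodes remain, stop. Otherwise choose, among the indices with $b_j>0$, one that minimizes
\begin{equation}\label{eq:cj}
c_j=\sum_l\nu_l\,|1-K_{lj}/b_j|,
\end{equation}
and replace each $w_l$ by $w_l(1-K_{lj}/b_j)$.
\end{enumerate}
The minimization in (A) is a finite second-order cone program, which we assume is solved exactly. The other operations are linear algebra.

\subsection{Main result: Stable pruning}

\begin{theorem}[Stable pruning]\label{thm:prune}
Let $N\le M\le2N-1$, and let $\cQ$ be an exact rule of any size. The procedure above returns an exact rule $\widetilde\cQ$ on at most $M$ of the nodes of $\cQ$, with
\[
\kappa_\W(\widetilde\cQ)\le R^{7/16}\,\kappa_\W(\cQ).
\]
In particular, the factor is at most $\varepsilon^{-7/16}$ if $M\ge(1+\varepsilon)N$.
\end{theorem}

The input can be a randomized least squares rule. Let $\mu$ be a measure on $D$, and suppose that $V$ has an $L^2_\mu$-orthonormal basis $\varphi_1,\dots,\varphi_N$. Put $k=\sum_n|\varphi_n|^2$, and let $L\in V$ be the Riesz representer of $\cL$. Given nodes $x_1,\dots,x_P$ drawn from a probability measure $\tau^2d\mu$, the least squares rule of \cite{MN,BNT} applies $\cL$ to the minimizer over $v\in V$ of $\sum_m|u(x_m)-v(x_m)|^2/\tau^2(x_m)$.

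\begin{corollary}[Randomized construction]\label{cor:random}
Suppose that $\W^{-1}\in L^2_\mu$, that $N\le M\le2N-1$, and that $0<\xi<1$. Draw $P\ge24N\log(2N/\xi)$ independent nodes with density
\[
\tau^2=\frac{k}{2N}+\frac{\W^{-2}}{2\|\W^{-1}\|_{L^2_\mu}^2}.
\]
With probability at least $1-\xi$, the least squares rule is well defined, and pruning it gives an exact rule with at most $M$ nodes and
\[
\kappa_\W(\widetilde\cQ)\le2R^{7/16}\,\|L\|_{L^2_\mu}\|\W^{-1}\|_{L^2_\mu}.
\]
If $\mu$ is a probability measure, $\cL$ is integration against $\mu$, and $\W\equiv1$, then $\kappa(\widetilde\cQ)\le2R^{7/16}$.
\end{corollary}

\subsection{Main results: Lower bounds and the trade-off}
For $d\ge0$, put
\[
N_d=\frac{2\cdot4^d+1}{3}.
\]
For $d\ge1$ we have $N_d<4^d$, and hence $\gamma^d>N_d^\alpha$. The base-$4$ Walsh functions on $[0,1)$ are
\[
\wal_m(x)=\ii^{\,m_1a_1+m_2a_2+\cdots},\qquad m=\sum_{l\ge1}m_l4^{l-1},\quad x=\sum_{l\ge1}a_l4^{-l},
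\]
with digits in $\{0,1,2,3\}$ and terminating expansions where there is a choice. Let $V_d$ be spanned by $\wal_0=1$ and by the $\wal_m$ with $0<m<4^d$ whose index has leading digit $1$ or $2$. Then $\dim V_d=N_d$.

We call a rule \emph{independent} if the evaluations at its nodes are linearly independent on $V$. Elimination along null vectors, continued as long as possible, always ends at an independent rule.

\begin{theorem}[Walsh functions]\label{thm:walsh}
Let $d\ge1$, $D=[0,1)$ and $V=V_d$.
\begin{enumerate}
\item[(a)] Every independent rule that is exact for $\int_0^1v\,dx$ has condition number exactly $\gamma^d$.
\item[(b)] For every $\delta>0$ there is a probability density $p$ with $|p-1|\le\delta$ such that, for $\cL(v)=\int_0^1vp\,dx$,
\[
\kappa_\infty=1\qquad\text{and}\qquad\kappa_{N_d}\ge\gamma^d-\delta.
\]
\end{enumerate}
\end{theorem}

For random sampling this example is as benign as possible. Under Lebesgue measure $k\equiv N_d$, and the Riesz representer tends uniformly to $1$ as $\delta\to0$. The admissibility and concentration hypotheses of \cite{BNT} therefore hold for uniform sampling when $\delta$ is small. However, $V_d$ is not closed under conjugation.

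The same loss occurs for spaces in which every set of $N$ nodes is unisolvent.

\begin{theorem}[Polynomials]\label{thm:poly}
For every $d\ge1$ and $\delta>0$ there is a set $D\subset\C$ of $4^d$ points with the following property. If $V$ consists of the polynomials of degree less than $N=N_d$, and $\cL(v)$ is the coefficient of $z^{N-1}$ in $v$, then $\kappa_N\ge(\gamma^d-\delta)\,\kappa_\infty$.
\end{theorem}

\begin{theorem}[Size against conditioning]\label{thm:tradeoff}
For all $N\le M\le2N-1$,
\begin{equation}\label{eq:tradeoff}
\max\Big\{\frac{R^\alpha}{3},\ 1+\frac{1-R^{-1}}{13}\Big\}\le\Lambda(N,M)\le R^{7/16}.
\end{equation}
The lower bound remains valid if $\Lambda$ is defined using only spaces that contain the constants, integration against probability measures, and $\W\equiv1$. Moreover, the limit
\[
\alpha_*=\lim_{N\to\infty}\frac{\log\Lambda(N,N)}{\log N}
\]
exists and satisfies $\alpha\le\alpha_*\le7/16$.
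\end{theorem}

Using the first lower bound for large $R$ and the second for bounded $R$, we obtain
\[
c\log R\le\log\Lambda(N,M)\le\tfrac7{16}\log R
\]
with an absolute constant $c>0$. So, as $N\to\infty$ with $N\le M\le 2N-1$, the loss stays bounded if and only if $\liminf M/N>1$, and it tends to $1$ if and only if $M/N\to2$.

\subsection{Discussion: Best uniform approximation}
Let $V_0$ be an $(N-1)$-dimensional space of bounded functions on $D$, and let $f\notin V_0$ be bounded. For $S\subset D$, put $e(S)=\inf_{v\in V_0}\sup_S|f-v|$. In real approximation, $e(D)$ is the supremum of $e(S)$ over sets of $N$ points, which is the basis of exchange algorithms. In complex approximation this identity requires sets of $2N-1$ points \cite{RS}.

\begin{corollary}[Small reference sets]\label{cor:approx}
For complex functions and $N\le M\le2N-1$, the number $\Lambda(N,M)$ is the best constant in
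\[
e(D)\le\Lambda(N,M)\sup_{|S|\le M}e(S).
\]
On the set $D$ of Theorem~\ref{thm:poly}, the least uniform norm of a monic polynomial of degree $N-1$ is at least $\gamma^d-\delta$ times the corresponding least norm on any $N$-point subset.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:dual}.

\subsection{Comparison to earlier results}
The endpoint $\Lambda(N,2N-1)=1$ is the classical representation theorem of \cite{RS,Singer}, and step (A) reproduces its proof. The complex Tchakaloff theorems of \cite{SU,BNT} keep the weights positive. Their node count is the real dimension of the span of the real and imaginary parts of $V$, which can be $2N$. The results of \cite{MN,NSU} concern real spaces. We are not aware of an earlier lower bound for $\Lambda(N,N)$ that grows with $N$.

The closest work on the upper bound concerns column subset selection. Greedy removal \cite{dHM,AB} and volume sampling \cite{DW} reduce $n$ columns to $M$ at the price of a factor $(n-N+1)/(M-N+1)$ in a squared $\ell^2$ norm. Starting at $n=2N-1$ and using the Cauchy--Schwarz inequality, this gives
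\begin{equation}\label{eq:half}
\Lambda(N,M)\le\Big(\frac{N}{M-N+1}\Big)^{1/2};
\end{equation}
see Remark~\ref{rem:half}. Boundedness for $M\ge(1+\varepsilon)N$ thus follows from known methods, and step (B) is modeled on them. What Theorem~\ref{thm:prune} adds is an exponent below $1/2$. It comes from rebalancing after each removal and from a positive definiteness argument.

Our lower bounds iterate a substitution that is a weighted form of the $2$-sum of matroids \cite{Oxley}. The exact rules in Theorem~\ref{thm:walsh}(a) are discrete analogues of the analytic martingales used in the study of complex convexity \cite{DGT}.

\section{Least squares pruning}\label{sec:prune}

\subsection{Balanced rules}

\begin{lemma}\label{lem:balance}
Step \textup{(A)} is well defined, terminates, and does not increase $\|\mathbf w\|_1$. Its output has $n\le2N-1$ nodes and satisfies
\begin{equation}\label{eq:mean}
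\sum_j\nu_ju_j=0,\qquad\mathbf u\in E.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mathbf w$ has least norm among the exact rules on its nodes, and let $\mathbf u\in E$. As $t\to0$ in $\C$,
\[
1\le\sum_j\nu_j|1-tu_j|=1-\re\Big(t\sum_j\nu_ju_j\Big)+O(|t|^2).
\]
This proves \eqref{eq:mean} for $\mathbf w$. If $\mathbf u$ is real and nonzero, it follows that $\max_ju_j>0$. The factors $1-u_l/\max_ju_j$ are then nonnegative, have $\nu$-mean one, and include a zero. The update therefore gives another minimizer with fewer nodes, so the loop terminates.

At termination, the real-linear map $\mathbf u\mapsto\im\mathbf u$ is injective on $E$. By \eqref{eq:mean} its range lies in a hyperplane of $\R^n$. Hence $2(n-N)\le2\dim_\C E\le n-1$.
\end{proof}

\subsection{The cost of removing one node}
For every $u\in\C$,
\begin{equation}\label{eq:identity}
|1-u|=1-\re u+\tfrac12|u|^2-\tfrac12\big(1-|1-u|\big)^2.
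\end{equation}
Dropping the last term leads to the exponent $1/2$. That term vanishes only when a correction rotates a weight without changing its modulus. We show that the least squares corrections cannot all act mainly by rotation. The tool is the following inequality, proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $z\in\C$ with $|z|\le1$, let $T>0$, and put $\sigma=2/(T+T^{-1})$. Then
\[
\tfrac12\big(T-|T-z|\big)^2+\tfrac12\big(T^{-1}-|T^{-1}-z|\big)^2\ \ge\ \tfrac14(\re z)^2+\tfrac\sigma8\re(z^3).
\]
\end{lemma}

\begin{proposition}\label{prop:step}
If \eqref{eq:mean} holds and $r=\dim E\ge1$, then
\[
\min_{j:\,b_j>0}c_j\le1+\frac7{16r}.
\]
\end{proposition}

\begin{proof}
The matrix $(K_{lj})$ is Hermitian and positive semidefinite, so $|K_{lj}|^2\le b_lb_j$. Orthonormality and \eqref{eq:mean} give
\begin{equation}\label{eq:Kid}
\sum_j\nu_jb_j=r,\qquad\sum_l\nu_l|K_{lj}|^2=b_j,\qquad\sum_l\nu_lK_{lj}=0.
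\end{equation}
Let $I=\{j:b_j>0\}$. The rows and columns of $K$ outside $I$ vanish. Insert $u=K_{lj}/b_j$ in \eqref{eq:identity} and use \eqref{eq:Kid}. This gives
\begin{equation}\label{eq:average}
\sum_{j\in I}\nu_jb_j^2(c_j-1)=\frac{r-\Delta}2,\qquad
\Delta=\sum_{l,j\in I}\nu_l\nu_j\big(b_j-|b_j-K_{lj}|\big)^2.
\end{equation}

To bound $\Delta$ from below, average its $(l,j)$ and $(j,l)$ terms, noting that $|b_l-K_{jl}|=|b_l-K_{lj}|$. Apply Lemma~\ref{lem:scalar} with
\[
z=\frac{K_{lj}}{\sqrt{b_lb_j}},\qquad T=\sqrt{\frac{b_j}{b_l}},\qquad\sigma=\frac{2\sqrt{b_lb_j}}{b_l+b_j},
\]
and multiply by $b_lb_j$. Since $2(\re z)^2=|z|^2+\re(z^2)$, we obtain
\[
\Delta\ge\sum_{l,j\in I}\nu_l\nu_j\left(\frac{|K_{lj}|^2}8+\frac{\re(K_{lj}^2)}8+\frac{\re(K_{lj}^3)}{4(b_l+b_j)}\right).
\]
The first term sums to $r/8$ by \eqref{eq:Kid}. The matrix with entries
\[
\frac1{b_l+b_j}=\int_0^\infty e^{-tb_l}e^{-tb_j}\,dt
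\]
is positive semidefinite. By the Schur product theorem, so are the matrices with entries $K_{lj}^2$ and $K_{lj}^3/(b_l+b_j)$. The other two terms therefore have nonnegative sums, and $\Delta\ge r/8$.

Finally, $\sum_j\nu_jb_j^2\ge r^2$ by \eqref{eq:Kid} and the Cauchy--Schwarz inequality. By \eqref{eq:average}, the mean of $c_j-1$ with weights proportional to $\nu_jb_j^2$ is at most $(7r/16)/r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Both steps preserve exactness and introduce no new nodes. By Lemma~\ref{lem:balance}, each removal in (B) starts from a rule whose size $n$ lies in $\{M+1,\dots,2N-1\}$, and each size occurs at most once. The removal multiplies $\|\mathbf w\|_1$ by $\min_jc_j$, and $\dim E\ge n-N$. By Proposition~\ref{prop:step} and the convexity of $1/t$, the total factor is at most
\[
\prod_{r=M-N+1}^{N-1}\Big(1+\frac7{16r}\Big)
\le\exp\Big(\frac7{16}\int_{M-N+1/2}^{N-1/2}\frac{dt}t\Big)=R^{7/16}.
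\]
If $M\ge(1+\varepsilon)N$, then $R\le1/\varepsilon$.
\end{proof}

\begin{remark}\label{rem:half}
Some $b_j$ is at least $r$, and for this index $c_j^2\le\sum_l\nu_l|1-K_{lj}/b_j|^2=1+1/b_j\le1+1/r$. Multiplying these bounds proves \eqref{eq:half}, and shows that the same procedure satisfies it.
\end{remark}

\subsection{The randomized construction}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $\mathbf V=(\varphi_n(x_m))_{m,n}$, let $\boldsymbol\Omega$ be diagonal with entries $1/(P\tau^2(x_m))$, and put $\mathbf G=\mathbf V^*\boldsymbol\Omega\mathbf V$. We use the standard Gramian estimate (\cite{CM}; in this form, \cite[Section~4.1]{BNT}): if $k\le Q\tau^2$, $0<\delta<1$, and $P\ge3Q\delta^{-2}\log(2N/\xi)$, then $\|\mathbf G-\mathbf I\|_2\le\delta$ with probability at least $1-\xi$. Here we take $Q=2N$ and $\delta=1/2$.

On this event the least squares rule is exact, with $\mathbf w^{\mathsf T}=\boldsymbol\ell^{\mathsf T}\mathbf G^{-1}\mathbf V^*\boldsymbol\Omega$ and $\ell_n=\cL(\varphi_n)$. Hence
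\[
\sum_mP\tau^2(x_m)|w_m|^2=\boldsymbol\ell^{\mathsf T}\mathbf G^{-1}\overline{\boldsymbol\ell}\le2\|L\|_{L^2_\mu}^2.
\]
The definition of $\tau$ gives $\sum_m(P\tau^2(x_m)\W^2(x_m))^{-1}\le2\|\W^{-1}\|_{L^2_\mu}^2$. By the Cauchy--Schwarz inequality, $\kappa_\W(\cQ)\le2\|L\|_{L^2_\mu}\|\W^{-1}\|_{L^2_\mu}$. Now apply Theorem~\ref{thm:prune}. For the last assertion, $L$ is the orthogonal projection of $1$ onto $V$, so its norm is at most $1$.
\end{proof}

\section{Spaces without stable small rules}\label{sec:lower}

\subsection{Finite problems}
A \emph{finite problem} is a triple $(D,V,\cL)$ with $D$ finite. A rule is then a vector $\mathbf w\in\C^D$, acting by $\cQ_{\mathbf w}(v)=\sum_xw_xv(x)$. We call $\mathbf w$ a \emph{null vector} if $\cQ_{\mathbf w}$ vanishes on $V$. The \emph{nullity} of $S\subset D$ is the dimension of the space of null vectors supported in $S$. It equals $|S|$ minus the rank of the evaluations at $S$.

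Let $\beta_s$ be the least $\ell^1$ norm of an exact rule whose support has nullity at most $s$. Thus $\beta_0$ refers to the independent rules. A lower bound for $\beta_s$ does not immediately apply to all rules with $N+s$ nodes, because their supports may have rank less than $N$. A small perturbation of the functional excludes such supports.

\begin{lemma}[Generic functionals]\label{lem:generic}
Let $\mathbf w$ be an exact rule of a finite problem, and let $s\ge0$. There are vectors $\boldsymbol\delta^t\in(0,\infty)^D$ tending to zero as $t\to\infty$ such that the functionals $\cL_t=\cQ_{\mathbf w+\boldsymbol\delta^t}|_V$ satisfy
\[
\liminf_{t\to\infty}\kappa_{N+s}(V,\cL_t)\ge\beta_s.
\]
Consequently, $\Lambda(N,N+s)\ge\beta_s/\|\mathbf w\|_1$.
\end{lemma}

\begin{proof}
Only finitely many proper subspaces $H\subset V^*$ are spanned by point evaluations. For each of them, the set of $\boldsymbol\delta\in\R^D$ with $\cQ_{\mathbf w+\boldsymbol\delta}|_V\in H$ is empty or a proper affine subspace, since some evaluation lies outside $H$. Choose positive vectors $\boldsymbol\delta^t\to0$ that avoid all these sets.

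The support of an exact rule for $\cL_t$ then has rank $N$. If it has at most $N+s$ points, its nullity is at most $s$. Any bounded sequence of such rules has a convergent subsequence with constant support. The limit is exact for $\cL$ and its support has nullity at most $s$, so its norm is at least $\beta_s$. This proves the first claim. The second follows from $\kappa_\infty(V,\cL_t)\le\|\mathbf w+\boldsymbol\delta^t\|_1$.
\end{proof}

We will use two additions to this lemma. First, if $1\in V$ and $\mathbf w$ is a probability vector, then $\cL_t/\cL_t(1)$ is integration against a probability measure, and $\cL_t(1)\to1$. Second, a finite problem can be \emph{padded} to any larger dimension. Add a point $y$ to $D$, extend the functions of $V$ by zero, adjoin the indicator $1_y$, and set $\cL(1_y)=0$. Exact rules and null vectors vanish at $y$, so $\beta_s$ and $\kappa_\infty$ do not change. The property $1\in V$ is preserved.

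\subsection{Composition}
A finite problem is described by the subspace $U\subset\C^D$ of all $\mathbf w$ for which $\cQ_{\mathbf w}|_V$ is a multiple $\lambda(\mathbf w)\cL$ of $\cL$, together with the functional $\lambda$ on $U$. The exact rules form the set $\{\lambda=1\}$, and the null vectors form $\ker\lambda$. Conversely, every pair $(U,\lambda)$ with $\lambda\ne0$ arises in this way: take for $V$ the annihilator of $\ker\lambda$.

The \emph{composition} of an outer problem $(U',\lambda')$ on $D'$ with an inner problem $(U'',\lambda'')$ on $D''$ is the following problem on $D'\times D''$. Write a vector in blocks as $\mathbf w=(\mathbf w^x)_{x\in D'}$. It belongs to $U$ if
\[
\mathbf w^x\in U''\ \text{ for all }x,\qquad\text{and}\qquad\mathbf y:=\big(\lambda''(\mathbf w^x)\big)_{x\in D'}\in U'.
\]
In that case $\lambda(\mathbf w)=\lambda'(\mathbf y)$.

\begin{lemma}[Composition]\label{lem:compose}
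Let $\mathbf w$ be an independent exact rule of the composition. Then $\mathbf y$ is an independent exact rule of the outer problem. If $y_x=0$, then $\mathbf w^x=0$. If $y_x\ne0$, then $\mathbf w^x/y_x$ is an independent exact rule of the inner problem. Moreover,
\[
\beta_0\ge\beta_0'\beta_0''\qquad\text{and}\qquad\kappa_\infty\le\kappa_\infty'\kappa_\infty''.
\]
\end{lemma}

\begin{proof}
An inner null vector placed in a single block is a null vector of the composition. So no nonzero inner null vector is supported in the support of $\mathbf w^x$. This proves both statements about the blocks.

Let $\mathbf z$ be an outer null vector supported in the support of $\mathbf y$. Form the vector with blocks $(z_x/y_x)\mathbf w^x$ where $y_x\neq0$, and zero blocks elsewhere. It is a null vector of the composition, supported in the support of $\mathbf w$. It must vanish, so $\mathbf z=0$ and $\mathbf y$ is independent.

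It follows that $\|\mathbf w\|_1\ge\sum_x|y_x|\beta_0''\ge\beta_0'\beta_0''$. Finally, the tensor product of an outer and an inner exact rule is exact for the composition, which bounds $\kappa_\infty$.
\end{proof}

\subsection{The Walsh example}

\begin{proof}[Proof of Theorem~\ref{thm:walsh}]
On $\Z_4$, let $U_1$ be spanned by the vectors $1$ and $a\mapsto\ii^a$, and let $\lambda$ be the sum of the entries. The exact rules are
\[
w_a=\tfrac14(1-t\,\ii^a),\qquad t\in\C.
\]
Nonzero null vectors have full support. So a rule is independent exactly when one weight vanishes, that is, when $t^4=1$. Its norm is then $(0+\sqrt2+2+\sqrt2)/4=\gamma$.

Let $U_d$ be the composition of the outer problem $U_1$ with the inner problem $U_{d-1}$. It lives on $\Z_4^d$, and $\lambda$ is again the sum of the entries. By Lemma~\ref{lem:compose} and induction, all its independent exact rules have norm $\gamma^d$.

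We claim that $U_d$ is spanned by $1$ and the vectors
\begin{equation}\label{eq:null}
(a_1,\dots,a_d)\mapsto g(a_1,\dots,a_{l-1})\,\ii^{a_l},\qquad l\in[d],\quad g\text{ arbitrary}.
\end{equation}
By induction these belong to $U_d$. Conversely, from any element of $U_d$ we can subtract a combination of $1$ and $\ii^{a_1}$ so that all four block sums vanish, and then apply the induction hypothesis to each block. This proves the claim.

The vectors \eqref{eq:null} have sum zero, so they span $\ker\lambda$. Identify $\Z_4^d$ with the $4^d$ base-$4$ intervals of length $4^{-d}$. Expanding $g$ in characters shows that $\ker\lambda$ is spanned by the $\wal_m$, $0<m<4^d$, with leading digit $1$. The sum of $\wal_m\wal_{m'}$ over the intervals vanishes unless the digits of $m'$ are the negatives modulo $4$ of those of $m$. The annihilator of $\ker\lambda$ is therefore $V_d$. The constant vector $4^{-d}$ is exact, so the functional is the Lebesgue integral.

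The functions in $V_d$ are constant on each interval. An independent rule on $[0,1)$ has at most one node per interval, which proves (a). For a general rule, merging the nodes within each interval increases neither the size nor the norm. Apply Lemma~\ref{lem:generic} with $s=0$ to the constant vector $4^{-d}$, and normalize $\cL_t$. This gives probability densities $p$, constant on the intervals and tending to $1$, with $\liminf\kappa_{N_d}\ge\gamma^d$. For each of them the interval masses form a positive exact rule, and every exact rule has weights summing to $1$. Hence $\kappa_\infty=1$, which proves (b).
\end{proof}

\begin{remark}
The perturbation in (b) is needed. For $p\equiv1$ and $d\ge2$, one can eliminate on the two coarsest levels only. This gives a dependent rule with $9\cdot4^{d-2}<N_d$ nodes and norm $\gamma^2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}
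The upper bound is Theorem~\ref{thm:prune}. Put $s=M-N$.

\subsubsection*{The bound $R^\alpha/3$}
We may assume $R\ge2$, since otherwise the bound is less than $1$. Let $d=\lfloor\log_4(R/2)\rfloor$. Take $2s+1$ disjoint copies of the problem $U_d$, where $U_0$ is the one-point problem. Let $V$ be the direct sum of their spaces, and let $\cL$ be the average of their integrals. The dimension is $(2s+1)N_d\le(2s+1)R/2<N$, and we pad it to $N$. The space contains $1$, and there is an exact probability vector.

Nullity is additive over the copies. An exact rule of nullity at most $s$ is therefore independent on at least $s+1$ copies, and each of these contributes $\gamma^d/(2s+1)$ to its norm. Since $4^d>R/8$ and $2\cdot8^\alpha=2\gamma^{3/2}<3$,
\[
\beta_s\ge\frac{\gamma^d}2\ge\frac{(R/8)^\alpha}2\ge\frac{R^\alpha}3.
\]
Lemma~\ref{lem:generic} gives the bound, with probability measures.

\subsubsection*{The bound $1+(1-R^{-1})/13$}
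We may assume $m:=N-1\ge1$. Let $\zeta=e^{2\pi\ii/3}$ and $D=\{0\}\cup([m]\times\{1,2\})$. Give mass $1/3$ to the point $0$ and mass $1/(3m)$ to each other point, and let $\cL$ be the integral. Let $V$ be spanned by $1,v_1,\dots,v_m$, where $v_h(h,1)=\zeta^2$, $v_h(h,2)=-\zeta$, and $v_h=0$ elsewhere. Then $\dim V=N$. The exact rules form an $m$-dimensional affine space, namely
\[
w_{(h,j)}=\frac{1-t_h\zeta^j}{3m},\qquad w_0=\sum_{h=1}^m\frac{1-t_h}{3m},\qquad t_1,\dots,t_m\in\C.
\]

Consider such a rule with at most $M$ nodes. If $w_0=0$, the mean of the $t_h$ is $1$, and the triangle inequality gives
\[
\|\mathbf w\|_1\ge\frac{|1-\zeta|+|1-\zeta^2|}3=\frac2{\sqrt3}>1+\frac1{13}.
\]
If $w_0\ne0$, at least $2m+1-M=m-s$ other weights vanish. At most one vanishes for each $h$, so $t_h\in\{\zeta,\zeta^2\}$ for at least $m-s$ indices. Using $|w_0|\ge\re w_0$,
\[
\|\mathbf w\|_1\ge\frac1m\sum_{h=1}^m\frac{\re(1-t_h)+|1-t_h\zeta|+|1-t_h\zeta^2|}3.
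\]
Each summand is at least $1$, because $1+\zeta+\zeta^2=0$. When $t_h\in\{\zeta,\zeta^2\}$ it equals $\frac12+\frac1{\sqrt3}>1+\frac1{13}$. The bound follows, since $\kappa_\infty=1$ and
\[
\frac{m-s}m\ge\frac{2(m-s)}{2m+1}=1-\frac1R.
\]

\subsubsection*{Existence of the exponent}
Let $B(n)$ be the supremum of $\beta_0/\kappa_\infty$ over finite problems with at most $n$ points. We claim that
\begin{equation}\label{eq:sandwich}
B(N)\le\Lambda(N,N)\le B(2N-1).
\end{equation}
For the first inequality, pad to dimension $N$ and apply Lemma~\ref{lem:generic} to an optimal rule. For the second, use step (A) to move a given exact rule to a set $S$ of at most $2N-1$ nodes. Then $\cL$ factors through $V|_S$ and defines a finite problem on $S$, whose independent exact rules have at most $N$ nodes.

The function $B$ is nondecreasing, and $B(n_1n_2)\ge B(n_1)B(n_2)$ by Lemma~\ref{lem:compose}. Hence $B(n)\ge B(q)^{\lfloor\log_qn\rfloor}$ for every integer $q\ge2$. It follows that $\log B(n)/\log n$ converges to $\sup_{q\ge2}\log B(q)/\log q$. By \eqref{eq:sandwich} the limit $\alpha_*$ exists, and \eqref{eq:tradeoff} places it in $[\alpha,7/16]$. \qed

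\section{Polynomials on planar sets}\label{sec:poly}

Clusters at widely separated scales reproduce the composition of Section~\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For small $\epsilon>0$, put $r_d=(4^d-1)/3$, and define sets $D_d$ and polynomials $g_d$ by $D_0=\{0\}$, $g_0=1$, and
\[
D_d=\bigcup_{j\in\Z_4}(\ii^j+\epsilon D_{d-1}),\qquad
g_d(z)=z\prod_{j\in\Z_4}\epsilon^{r_{d-1}}g_{d-1}\Big(\frac{z-\ii^j}\epsilon\Big).
\]
Then $D_d$ has $4^d=N_d+r_d$ points, and $g_d$ is monic of degree $r_d=4r_{d-1}+1$. Let $\omega_d(z)=\prod_{x\in D_d}(z-x)$. All asymptotic statements below are for fixed $d$ and $\epsilon\to0$.

\emph{Step 1: the exact rules.} By Lagrange interpolation, $\sum_{x\in D_d}h(x)/\omega_d'(x)$ is the coefficient of $z^{4^d-1}$ in $h$ whenever $\deg h<4^d$. So for each monic $g$ of degree $r_d$, the weights
\begin{equation}\label{eq:polyweights}
w_x=g(x)/\omega_d'(x),\qquad x\in D_d,
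\end{equation}
are exact. They form an affine space of dimension $r_d$, and hence they are all the exact rules. If such a rule has at most $N_d$ nodes, all $r_d$ zeros of $g$ lie in $D_d$.

\emph{Step 2: a reference rule.} We have $\prod_{l\ne j}|\ii^j-\ii^l|=4$. Hence, for $x=\ii^j+\epsilon y$ with $y\in D_{d-1}$,
\[
|g_d(x)|\sim(4\epsilon)^{r_{d-1}}|g_{d-1}(y)|,\qquad
|\omega_d'(x)|\sim\epsilon^{-1}(4\epsilon)^{4^{d-1}}|\omega_{d-1}'(y)|.
\]
By induction, $|\omega_d'(x)|$ is asymptotically independent of $x\in D_d$. Likewise $|g_d(x)|\sim G_d$, where $G_0=1$ and $G_d=(4\epsilon)^{r_{d-1}}G_{d-1}$.

Let $A_d(m)$ be the least mean of $|g|$ over $D_d$ among monic polynomials of degree $m$ with all zeros in $D_d$, repetitions allowed. Comparing with the rule \eqref{eq:polyweights} for $g=g_d$, we get $\kappa_{N_d}/\kappa_\infty\ge(1-o(1))A_d(r_d)/G_d$. It remains to prove
\begin{equation}\label{eq:Ad}
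A_d(r_d)\ge(\gamma^d-o(1))\,G_d.
\end{equation}

\emph{Step 3: induction.} The case $d=0$ is trivial. Let $d\ge1$, write $r=r_{d-1}$, and suppose that $g$ has $m_j$ zeros in the cluster $\ii^j+\epsilon D_{d-1}$, with $\sum_jm_j=4r+1$. The mean of $|g|$ over this cluster is at least
\begin{equation}\label{eq:cluster}
(1-o(1))\,\epsilon^{m_j}A_{d-1}(m_j)\prod_{l\ne j}|\ii^j-\ii^l|^{m_l}.
\end{equation}

Suppose first that some $m_j<r$. The set $D_{d-1}$ has diameter at most $3$, so adding $r-m_j$ zeros shows that $A_{d-1}(m_j)\ge3^{-r}A_{d-1}(r)$. By induction, \eqref{eq:cluster} is then at least $c\,\epsilon^{-1}G_d$, with $c>0$ depending only on $d$. The mean of $|g|$ over $D_d$ is at least a quarter of this, which exceeds $\gamma^dG_d$ for small $\epsilon$.

Otherwise one cluster, say $j_0$, has $r+1$ zeros, and the other three have $r$ each. For $j\ne j_0$, induction shows that \eqref{eq:cluster} is at least
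\[
(\gamma^{d-1}-o(1))\,G_d\,|\ii^j-\ii^{j_0}|.
\]
Since $\frac14\sum_j|\ii^j-\ii^{j_0}|=\gamma$, averaging over the clusters proves \eqref{eq:Ad}. Take $D=D_d$ with $\epsilon$ sufficiently small.
\end{proof}

\section{Conclusion}

For general complex spaces, the instability of pruning to interpolatory size cannot be avoided by any choice of nodes or weights. It can be a power of the dimension even when a positive rule of moderate size exists. A fixed proportion of additional nodes is necessary and sufficient for a uniformly bounded loss, and reweighted least squares pruning finds suitable nodes.

Two questions remain. The first is the value of $\alpha_*$. By the proof of Theorem~\ref{thm:tradeoff}, any single problem on $n$ points with $\beta_0/\kappa_\infty>n^\alpha$ would improve our lower bound. The second concerns spaces closed under conjugation. For these there is no loss when $\cL$ is real on real functions. We do not know whether the loss at $N$ nodes is bounded for other functionals, such as oscillatory integrals.

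\appendix

\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Let $\Psi$ denote the left side. Put $x=\re z$, $q=|z|^2$ and $p=\sigma x$, so that $|p|\le\sigma\le1$. For $\eta>-1$ and real $y$,
\[
(T-y)^2-\eta(T^2-y^2)+\frac{\eta^2T^2}{1+\eta}=\frac{\big((1+\eta)y-T\big)^2}{1+\eta}\ge0.
\]
Take $y=|T-z|$, for which $T^2-y^2=2Tx-q$. Do the same with $T^{-1}$ in place of $T$, and average. Since $(T^2+T^{-2})/2=(2-\sigma^2)/\sigma^2$,
\[
\Psi\ge\eta\Big(\frac{2x}\sigma-q\Big)-\frac{\eta^2}{1+\eta}\cdot\frac{2-\sigma^2}{\sigma^2}.
\]
Now set $\eta=\theta p$ with $0<\theta<1$, and use $\re(z^3)=4x^3-3qx$. This gives
\begin{equation}\label{eq:master}
\Psi-\frac\sigma8\re(z^3)\ge x^2\Big(2\theta-\frac p2-\frac{\theta^2(2-\sigma^2)}{1+\theta p}\Big)-\Big(\theta-\frac38\Big)pq.
\end{equation}
We choose $\theta$ so that the right side is at least $x^2/4$.

\emph{Case $-1\le p\le5/8$.} Take $\theta=3/8$. Since $\sigma^2\ge p^2$, the coefficient of $x^2$ exceeds $1/4$ by at least
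\[
\frac{1-p}2-\frac{9(2-p^2)}{64+24p}=\frac{14-20p-3p^2}{64+24p}.
\]
The numerator is concave and takes the values $31$ and $21/64$ at the endpoints, so it is positive.

\emph{Case $5/8<p\le1$.} Take $\theta=5/8$. Since $pq\le p=x^2\sigma^2/p$, the right side of \eqref{eq:master} is at least $x^2$ times
\[
\frac54-\frac p2-\frac{25(2-\sigma^2)}{64+40p}-\frac{\sigma^2}{4p}.
\]
The coefficient of $\sigma^2$ is negative, because $100p<64+40p$. The expression is therefore at least
\[
\frac54-\frac p2-\frac{25}{64+40p}-\frac1{4p}.
\]
This function is concave on $[5/8,1]$. Its endpoint values are $\frac{43}{80}-\frac{25}{89}=\frac{1827}{7120}$ and $\frac{27}{104}$, and both exceed $\frac14$. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}\label{app:dual}
Let $V=V_0\oplus\C f$ and $\cL(v+cf)=c$. Fix a nonempty $S\subset D$. The infimum of $\kappa(\cQ)$ over exact rules with nodes in $S$ is the gauge, at $\cL$, of the absolutely convex hull of the evaluations at $S$. In finite dimensions this gauge is unchanged by taking the closure of the hull. By the bipolar theorem it equals
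\[
\sup\{|\cL(v)|:\ v\in V,\ \sup\nolimits_S|v|\le1\}=1/e(S),
\]
with the value $+\infty$ allowed. Hence $\kappa_\infty=1/e(D)$ and $\kappa_M=1/\sup_{|S|\le M}e(S)$, which proves the inequality.

Every finite problem has this form, with $V_0=\ker\cL$. Finite problems also determine $\Lambda(N,M)$, since the nodes of any rule lie in a finite set on which $V$ has dimension $N$. So the constant is optimal. The last assertion is Theorem~\ref{thm:poly} with $f(z)=z^{N-1}$. \qed

\end{document}
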